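\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\IEEEoverridecommandlockouts
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{lem}{Lemma}
\newtheorem{stab}{Theorem}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\eps}{\varepsilon}

\title{\LARGE \bf Stability Analysis of Lightly Damped Discrete-time Lur'e Systems: Low-order Resonances and the Exponential Conservatism of Multipliers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Aizerman and Kalman conjectures predict the stability of a Lur'e system from that of its linear loops, and both are false in general. This paper proves that they hold, up to any prescribed tolerance, for sufficiently lightly damped plants whose modal frequencies satisfy no integer relation of low order. The order to be excluded does not depend on the number of modes. The Kalman statement covers any number of slope-restricted nonlinearities. The Aizerman statement covers one monotonic nonlinearity, which need not be odd or continuous. Conversely, every exact relation among distinct frequencies produces nearby counterexamples, at a loop gain bounded in terms of its order alone. For plants with $m$ randomly placed modes and damping $\eps$, where $\log m\ll\log(1/\eps)\ll m$, the absolute stability margin converges to the linear margin, whereas O'Shea-Zames-Falb multipliers are asymptotically no better than the Circle criterion. For phase-stabilized random modes with suitable exponentially small damping, these multipliers underestimate the margin by a factor exponential in $m$.
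\end{abstract}

\section{Introduction}

An absolute stability criterion is judged by how closely it approaches the true stability margin, which is rarely known. Kim and Braatz~\cite{KB} use a modified Lur'e-Postnikov function to exploit sector bounds, slope restrictions, and oddness, and they report margins that exceed those of earlier criteria by orders of magnitude. Their comparison raises two questions: which of these properties actually determine the margin, and how much conservatism is left? This paper answers both for lightly damped plants of arbitrary order without low-order resonances.

The standard tool for such nonlinearities is the class of O'Shea-Zames-Falb (OZF) multipliers~\cite{OY,ZF,WB}, which is closely related to Lur'e-Postnikov functions with memory~\cite{CHZ,VSL}. The discrete-time Kalman conjecture already fails in second order~\cite{HCS}. Rational frequencies give both periodic counterexamples~\cite{SC} and limitations on multipliers~\cite{ZCH}. The OZF test is exact for a lifted problem with vector-valued nonlinearities~\cite{KS}. For a scalar nonlinearity it is not exact: Kharitenko~\cite{Kh} recently certified a plant whose margin is about $17\%$ larger than its OZF margin.

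The systems studied here are written in modal coordinates $x\in\mathbb{C}^m$:
\begin{equation}
\label{eq:sys}
\begin{aligned}
x_j(k+1)&=e^{i\omega_j}\Big[(1-\eps_j)x_j(k)+2\eps_j\sum_{s=1}^{n_q}b_{js}p_s(k)\Big],\\
q_s(k)&=\re\sum_{j=1}^m c_{sj}x_j(k),\quad p_s(k)=-\phi_s(q_s(k)),
\end{aligned}
\end{equation}
where $0<\eps_j<1$ and $b_{js},c_{sj}\in\mathbb{C}$. Any stable, strictly proper plant with a diagonalizable state matrix and no real pole has this form. The classes of nonlinearities are those of~\cite{KB} and are recalled in Appendix~\ref{app:classes}. Put $g_{sj}\triangleq c_{sj}b_{js}$ and $\bar\eps\triangleq\max_j\eps_j$. For one nonlinearity the coordinates are normalized by $c_{1j}=1$, the index $s$ is dropped, and the transfer function is
\begin{equation}
\label{eq:G}
G(z)=\sum_{j=1}^m\left[\frac{\eps_jg_je^{i\omega_j}}{z-\lambda_j}+\frac{\eps_j\bar g_je^{-i\omega_j}}{z-\bar\lambda_j}\right],
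\end{equation}
with $\lambda_j=(1-\eps_j)e^{i\omega_j}$. Thus $g_j$ is the complex peak gain of mode $j$. To first order in the damping, constant gains $n_s$ multiply the damping of an isolated mode by $1+\sum_sn_s\re g_{sj}$.

A {\em resonance} is a nonzero $\ell\in\mathbb{Z}^m$ with $\ell\cdot\omega\in2\pi\mathbb{Z}$, and its {\em order} is $|\ell|_1=\sum_j|\ell_j|$. The distance from resonances of order at most $K$ is measured by
\[
\gamma_K(\omega)\triangleq\min_{0<|\ell|_1\le K}\operatorname{dist}(\ell\cdot\omega,\,2\pi\mathbb{Z}).
\]

Theorems~\ref{th:slope} and~\ref{th:mono} show that the first-order linear condition, with a tolerance, implies absolute stability when the damping is small relative to $\gamma_K$. The order $K$ depends only on the tolerance and the loop gain. Theorem~\ref{th:converse} shows that every exact resonance is an obstruction at some loop gain. Theorem~\ref{th:random} determines the limits of both the true margin and the OZF margin for random plants with many modes.

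For a fixed number of rationally independent frequencies and vanishing damping, stability is what averaging~\cite{SVM} and multiple-input describing functions~\cite{GV} predict. That reasoning needs the phases to fill the $m$-torus, which takes a time exponential in $m$. The proofs below avoid this requirement. A scalar nonlinearity sees only one linear combination of the modes, and a few moments control the distribution of that combination. This principle comes from the theory of limited independence~\cite{DGJSV,KNW}, and it is developed here into a one-sided inequality with exponentially small error.

Throughout, $|\cdot|$ is the Euclidean norm, $e^{i\theta}x\triangleq(e^{i\theta_j}x_j)_j$, and $t^+\triangleq\max(t,0)$. Unless stated otherwise, $C$ and $c$ are positive absolute constants and $C_\delta$ depends only on $\delta$. Their values may change between occurrences.

\section{Sufficient Conditions for Asymptotic Stability}

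\subsection{An Averaged Lyapunov Function}

A random vector $\theta$ in the $m$-torus is called {\em $K$-uniform} if $\E e^{i\ell\cdot\theta}=0$ whenever $0<|\ell|_1\le K$. Polynomials of degree at most $K$ in the variables $e^{\pm i\theta_j}$ then have the same expectation as under the uniform law. Translates of a $K$-uniform vector are $K$-uniform.

\begin{lem}(Averaging)
\label{lem:avg}
Let $V$ be a positive definite quadratic form. Suppose that every solution of (\ref{eq:sys}) satisfies
\begin{align*}
|x(k+1)-e^{i\omega}x(k)|&\le\kappa|x(k)|,\\
\Delta V\triangleq V(x(k+1))-V(x(k))&\le f(x(k)),
\end{align*}
where $f(0)=0$ and $|f(x)-f(y)|\le L(|x|+|y|)|x-y|$. Suppose also that, for some $0<\rho\le L$,
\[
\E f(e^{i\theta}x)\le-\rho|x|^2
\]
for all $x$ and all $K$-uniform $\theta$. If $\gamma_K>0$ and
\begin{equation}
\label{eq:avg}
32\pi NL\kappa\le\rho\gamma_K,\quad N\triangleq\Big\lceil\log_2\frac{8L(2m+1)^K}{\rho}\Big\rceil,
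\end{equation}
then the origin is globally exponentially stable.
\end{lem}
\noindent{\em Proof:}
Let $t$ be the sum of $N$ independent random variables, each uniform on $\{0,\ldots,T_0-1\}$, where $T_0=\lceil2\pi/\gamma_K\rceil$. Then $t\le T\triangleq2\pi N/\gamma_K$. For $0<|\ell|_1\le K$, the number $a_\ell\triangleq\E e^{it\ell\cdot\omega}$ satisfies
\[
|a_\ell|\le\big(\pi/(T_0\gamma_K)\big)^N\le2^{-N}.
\]
There are at most $(2m+1)^K$ such $\ell$, so $\sum|a_\ell|\le\eta\triangleq\rho/(8L)$. Hence $1-\eta^{-1}\sum a_\ell e^{-i\ell\cdot\theta}$ is a probability density on the torus. Mixing the law of $t\omega$ with this density in the ratio $1:\eta$ gives a $K$-uniform law (compare~\cite{AGM}). Since $|f(x)|\le L|x|^2$,
\[
\E f(e^{it\omega}x)\le-(1+\eta)\rho|x|^2+\eta L|x|^2\le-\tfrac78\rho|x|^2.
\]
By (\ref{eq:avg}), $\kappa T\le\rho/(16L)$, and therefore
\begin{align*}
|x(k+t)-e^{it\omega}x(k)|&\le\big((1+\kappa)^t-1\big)|x(k)|\\
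&\le\tfrac{\rho}{8L}|x(k)|.
\end{align*}
Replacing $e^{it\omega}x(k)$ by $x(k+t)$ thus changes $f$ by at most $\frac38\rho|x(k)|^2$. The function $W(k)\triangleq\E V(x(k+t))$ is bounded above and below by positive multiples of $|x(k)|^2$, and $W(k+1)-W(k)\le-\frac12\rho|x(k)|^2$. $\square$

\subsection{Constraints from Finitely Many Moments}

The next two lemmas supply the constraints on the nonlinearities. In both, $\theta$ is $K$-uniform, $a\in\mathbb{C}^m$, and
\[
q\triangleq\re\sum_ja_je^{i\theta_j}.
\]
Expectation under the uniform law is written $\E_0$. The proofs are in Appendix~\ref{app:moments}.

\begin{lem}(Lipschitz nonlinearities)
\label{lem:lip}
Let $K\ge2$, let $\phi$ be $\mu$-Lipschitz, and let $v=\re\sum_ja'_je^{i\theta_j}$. Then
\[
\big|\E[\phi(q)v]-\E_0[\phi(q)v]\big|\le C\mu|a||a'|/\sqrt K.
\]
\end{lem}

\begin{lem}(Monotonic nonlinearities)
\label{lem:mono}
Let $\phi\in\Phi_{sb}^{[0,1]}\cap\Phi_{sr}^{[0,\infty]}$ be scalar and $F(t)\triangleq\int_0^t\phi(\sigma)d\sigma$. Let $0<\tau\le\frac12$ and $K\ge C\tau^{-2}$. If $h_j\in\mathbb{C}$, $|h_j|\le1-\tau$ for all $j$, and $q'=\re\sum_jh_ja_je^{i\theta_j}$, then
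\[
\E F(q')\le\E F(q)+CKe^{-c\tau^2K}|a|^2.
\]
\end{lem}

\begin{rem}
OZF multipliers rest on the same comparison of the Lur'e-Postnikov integrals of a signal and a filtered copy. There the impulse response of the filter must have $\ell_1$-norm at most one. In Lemma~\ref{lem:mono} only the magnitudes $|h_j|$ are restricted, so every mode can be assigned its own phase.
\end{rem}

\subsection{Systems with Slope-restricted Nonlinearities}

\begin{stab}
\label{th:slope}
Let $0<\delta\le1\le R$, and suppose that every mode $j$ of (\ref{eq:sys}) satisfies
\begin{gather}
1+\sum_s\mu_s\min(0,\re g_{sj})\ge\delta,\label{eq:kalman}\\
\sum_s\mu_s|b_{js}|^2\le R,\qquad\sum_s\mu_s|c_{sj}|^2\le R.\label{eq:size}
\end{gather}
There is an absolute constant $C$ such that, if some integer $K$ satisfies
\begin{equation}
\label{eq:cond1}
K\ge C(R/\delta)^2,\qquad CK(mR)^3\bar\eps\le\delta\gamma_K,
\end{equation}
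then the origin is globally exponentially stable for every $\phi\in\Phi_{sr}^{[0,\mu]}$.
\end{stab}
\noindent{\em Proof:}
Take $V=\sum_j|x_j|^2/(2\eps_j)$, and define
\[
d_j\triangleq\sum_sb_{js}\phi_s(q_s),\qquad v_s\triangleq\re\sum_j\bar b_{js}x_j.
\]
The update is $x_j\mapsto e^{i\omega_j}[x_j-\eps_j(x_j+2d_j)]$, so
\begin{equation}
\label{eq:dV}
\Delta V=-|x|^2-2\sum_s\phi_s(q_s)v_s+\tfrac12\sum_j\eps_j|x_j+2d_j|^2.
\end{equation}
By (\ref{eq:size}) and the Cauchy-Schwarz inequality, $\sum_s\mu_sq_s^2$ and $\sum_s\mu_sv_s^2$ are at most $mR|x|^2$, and $|x+2d|\le3mR|x|$. As $\gamma_K\le\pi$, condition (\ref{eq:cond1}) makes the last term of (\ref{eq:dV}) at most $\delta|x|^2/4$. The pointwise hypotheses of Lemma~\ref{lem:avg} therefore hold with $\kappa=3mR\bar\eps$, $L=3mR$, and
\[
f(x)=-(1-\delta/4)|x|^2-2\sum_s\phi_s(q_s)v_s.
\]

Evaluate $q_s$ and $v_s$ at $e^{i\theta}x$, first with $\theta$ uniform. Put $y_j=c_{sj}x_je^{i\theta_j}$, so that $q_s=\sum_j\re y_j$. The symmetry $y_j\mapsto\bar y_j$ gives $\E_0[\phi_s(q_s)\im y_j]=0$. The symmetry $y_j\mapsto-y_j$ and the slope restriction give
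\[
\E_0[\phi_s(q_s)\re y_j]=\tfrac12n_{sj}|y_j|^2,\qquad0\le n_{sj}\le\mu_s.
\]
If $c_{sj}\ne0$, the $j$th term of $v_s$ is $\re(\bar g_{sj}y_j)/|c_{sj}|^2$. If $c_{sj}=0$, that term is independent of $q_s$ and has mean zero. Hence
\[
2\E_0[\phi_s(q_s)v_s]=\sum_jn_{sj}\re g_{sj}\,|x_j|^2,
\]
and (\ref{eq:kalman}) yields $\E_0f(e^{i\theta}x)\le-\frac34\delta|x|^2$.

By Lemma~\ref{lem:lip}, passing to a $K$-uniform law changes this expectation by at most
\[
\frac{C}{\sqrt K}\sum_s\mu_s\Big(\sum_j|c_{sj}x_j|^2\Big)^{1/2}\Big(\sum_j|b_{js}x_j|^2\Big)^{1/2},
\]
which is at most $CR|x|^2/\sqrt K\le\delta|x|^2/4$. Thus $\rho=\delta/2$ is admissible. Finally $N\le CKm$, so (\ref{eq:avg}) follows from (\ref{eq:cond1}). $\square$

\subsection{Systems with a Sector-bounded Monotonic Nonlinearity}

For one nonlinearity the upper slope restriction can be removed. In addition, modes with a fixed phase reserve may have a loop gain that is exponential in $K$.

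\begin{stab}
\label{th:mono}
Let $n_q=1$ and $0<\delta\le1\le R$, and suppose that every mode satisfies
\begin{equation}
\label{eq:aizerman}
1+\xi\re g_j\ge\delta(1+\xi|g_j|),\qquad\xi|g_j|\le R.
\end{equation}
There is a constant $C_\delta$, depending only on $\delta$, such that, if some integer $K$ satisfies
\begin{equation}
\label{eq:cond2}
K\ge C_\delta\log(2R),\qquad C_\delta K(mR)^3\bar\eps\le\gamma_K,
\end{equation}
then the origin is globally exponentially stable for every $\phi\in\Phi_{sb}^{[0,\xi]}\cap\Phi_{sr}^{[0,\infty]}$.
\end{stab}
\noindent{\em Proof:}
Rescale $\phi$ and the $g_j$ so that $\xi=1$. Define
\[
w_j\triangleq\frac1{\max(1,\re g_j)}\in\Big[\frac1R,1\Big],\qquad V\triangleq\sum_j\frac{w_j|x_j|^2}{2\eps_j}.
\]
Since $|\phi(q)|\le|q|\le\sqrt m|x|$, the bound $|x+2g\phi(q)|\le3mR|x|$ holds. So $\kappa=3mR\bar\eps$ is admissible, and the calculation of (\ref{eq:dV}) together with (\ref{eq:cond2}) gives
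\[
\Delta V\le-\sum_jw_j|x_j|^2-2\phi(q)\re\sum_jw_j\bar g_jx_j+\frac{\delta|x|^2}{8R}.
\]
Split $w_j\bar g_j=u_j+(1-\delta/2)+M_j$, where
\[
u_j\triangleq w_j\re g_j-1,\qquad M_j\triangleq\delta/2-iw_j\im g_j.
\]
By (\ref{eq:aizerman}), $-2+\delta\le u_j\le0$ and $w_j|g_j|\le2/\delta$. Also $u_j=0$ unless $w_j=1$. Consequently
\begin{equation}
\label{eq:uM}
u_j^2\le(2-\delta)^2w_j,\qquad|M_j|^2\le5/\delta^2.
\end{equation}

Let $u=\re\sum_ju_jx_j$. The sector bound $\phi(q)q\ge\phi(q)^2$ handles the first two parts of the splitting:
\[
-2\phi(q)u-(2-\delta)\phi(q)q\le u^2/(2-\delta).
\]
For the third part, set $\beta=\delta^3/10$, $h_j=1-\beta M_j$, and $q'=\re\sum_jh_jx_j$. Then
\[
|h_j|^2=1-\beta\delta+\beta^2|M_j|^2\le1-\beta\delta/2,
\]
so $|h_j|\le1-\tau$ with $\tau=\delta^4/40$. The integral $F$ of $\phi$ is convex, and $\phi(q)$ is a subgradient of $F$ at $q$. Therefore
\[
-\phi(q)\re\sum_jM_jx_j=\frac{\phi(q)(q'-q)}{\beta}\le\frac{F(q')-F(q)}{\beta}.
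\]
It follows that $\Delta V\le f(x)$, where
\begin{align*}
f(x)\triangleq{}&-\sum_jw_j|x_j|^2+\frac{u^2}{2-\delta}\\
&+\frac2\beta\big[F(q')-F(q)\big]+\frac{\delta|x|^2}{8R}.
\end{align*}
This function satisfies the Lipschitz condition of Lemma~\ref{lem:avg} with $L=C_\delta m$, even when $\phi$ is discontinuous.

At $e^{i\theta}x$ with $\theta$ being $K$-uniform, $\E u^2=\frac12\sum_ju_j^2|x_j|^2$. Then (\ref{eq:uM}) and Lemma~\ref{lem:mono} give
\[
\E f(e^{i\theta}x)\le\Big(-\frac{\delta}{2R}+\frac{\delta}{8R}+\frac{CK}{\beta}e^{-c\tau^2K}\Big)|x|^2.
\]
By the first part of (\ref{eq:cond2}), $\rho=\delta/(4R)$ is admissible and $N\le C_\delta Km$. The second part then implies (\ref{eq:avg}). $\square$

\begin{rem}
The imaginary part of $M_j$ acts as a Popov parameter. A Lur'e-Postnikov integral supplies one such parameter for the whole plant, whereas Theorem~\ref{th:mono} allows a separate one for each mode.
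\end{rem}

\section{Necessity of a Nonresonance Condition}

The periodic solutions of~\cite{SC} arise from a single rational frequency. The next result shows that every resonance, including one among many irrational frequencies, defeats the Kalman conjecture even for odd nonlinearities.

\begin{stab}
\label{th:converse}
For every $K$ there is a number $R_K$ with the following property. Let $m$ be arbitrary, and let $\omega^0$ satisfy $\gamma_2(\omega^0)>0$ and $\gamma_K(\omega^0)=0$. Then there are $g_j\in i\mathbb{R}$ with $|g_j|\le R_K$, some of which may be zero, and a scalar $\phi\in\Phi_{sr}^{[0,1]}\cap\Phi_{odd}$ such that, for all sufficiently small $\eps$, the system with
\[
\eps_j=\eps,\qquad\omega_j=\omega_j^0+\tfrac\eps2\im g_j
\]
is asymptotically stable for every constant gain in $[0,1]$, but has a bounded solution under $\phi$ that does not tend to zero.
\end{stab}
\noindent{\em Proof:}
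The points $e^{\pm i\omega^0_j}$ are distinct. For a gain $n\in[0,1]$, the closed-loop eigenvalues thus have modulus $1-\eps(1+n\re g_j)+O(\eps^2)$, uniformly in $n$. This proves linear stability for any imaginary $g_j$.

{\em Isolation of one resonance.} After doubling if necessary, there is a resonance of even order at most $2K$ whose support $S$ has at most $K$ elements. Among the resonances of even order supported in $S$, choose $\ell$ of least order $d$, and replace $S$ by its support. If $S$ supports a resonance $\ell'\ne\pm\ell$ of order $d$, then for $j\in S$ the vector $\ell_j\ell'-\ell'_j\ell$ is a resonance of even order at most $2d^2$ with smaller support, and the procedure is repeated from it. After at most $K$ rounds, $\pm\ell$ are the only resonances of even order at most $d$ supported in $S$. Here $d$ is bounded in terms of $K$, and $d\ge4$ because $\gamma_2>0$. Conjugating coordinates where needed gives $\ell_j>0$ on $S$.

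{\em The averaged system.} Set $g_j=iR$ on $S$, and set $g_j=0$ and $x_j=0$ elsewhere. Let $\phi(q)=q/2+\Psi'(q)$, where $\Psi(q)=\eta(q^d-Aq^2)$ for $|q|\le2d$ and $\Psi'$ is continued by constants outside this interval. The number $A$ is chosen below, and $\eta>0$ is then taken so small that $|\Psi''|\le\frac12$. One step of (\ref{eq:sys}) is $x\mapsto e^{i\omega^0}[x+\eps X(x)]+O(\eps^2)$, with
\[
X_j(x)=-x_j+\tfrac12iRx_j-2iR\phi(q).
\]
On the region $\sum_j|x_j|<2d$, the field $X$ is polynomial. The time average of $e^{-it\omega^0}X(e^{it\omega^0}x)$ converges there uniformly and defines the flow
\begin{equation}
\label{eq:flow}
\dot x_j=-x_j-4iR\,\partial H/\partial\bar x_j,
\end{equation}
where $H$ is the time average of $\Psi(q)$. Write $x_j=\sqrt{I_j}e^{i\theta_j}$ and $\vartheta=\ell\cdot\theta$. By the choice of $\ell$,
\[
H=\eta\Big[P(I)+c_\ell\cos\vartheta\prod_jI_j^{\ell_j/2}-\frac A2\sum_jI_j\Big],
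\]
where $c_\ell>0$ and $P$ is homogeneous of degree $d/2$. Equation (\ref{eq:flow}) reads
\[
\dot I_j=-2I_j+4R\ell_j\partial_\vartheta H,\qquad\dot\vartheta=-4R\sum_j\ell_j\partial_{I_j}H.
\]
The differences between the numbers $I_j/\ell_j$ decay at rate $2$. On the invariant set $I_j=\ell_jJ$,
\begin{gather*}
\dot J=-2J+4R\,\partial_\vartheta H,\qquad\dot\vartheta=-4R\,\partial_JH,\\
H=\eta\big[(\alpha+\beta\cos\vartheta)J^{d/2}-AdJ/2\big].
\end{gather*}
Here $\alpha>\beta>0$, because the time average of $q^d$ is positive for every $\vartheta$. With $A=\alpha-\beta$, the function $H$ has a nondegenerate minimum at $(J,\vartheta)=(1,\pi)$. For large $R$, the implicit function theorem gives a nearby equilibrium whose Jacobian has positive determinant and trace $-2$. This equilibrium is exponentially stable in the variables $(I,\vartheta)$. The required $R$ depends only on the nonzero entries of $\ell$, so it is bounded in terms of $K$.

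{\em Return to discrete time.} Let $U$ be a local quadratic Lyapunov function in $(I,\vartheta)$, with $\dot U\le-c_0U$ on a small compact set $\{U\le u_0\}$ that excludes the origin. As a function of $x$, $U$ is smooth there and invariant under $e^{i\omega^0}$. Fix $T$ so large that the $T$-step average of $X$ is sufficiently close to (\ref{eq:flow}). For small $\eps$ and $U(x(k))\le u_0$, Taylor expansion then gives
\[
U(x(k+T))\le(1-c_0\eps T)U(x(k))+c_0\eps Tu_0\le u_0.
\]
A solution that starts in this set returns to it every $T$ steps. $\square$

\section{Examples for Stability Analysis}

Let $n_q=1$. Denote by $\xi_{mon}$, $\xi_{sr}$, $\xi_{odd}$, and $\xi_{lin}$ the suprema of those $\xi$ for which the origin is globally asymptotically stable over, respectively, $\Phi_{sb}^{[0,\xi]}\cap\Phi_{sr}^{[0,\infty]}$, $\Phi_{sr}^{[0,\xi]}$, $\Phi_{sr}^{[0,\xi]}\cap\Phi_{odd}$, and the constant gains in $[0,\xi]$. Then
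\[
\xi_{mon}\le\xi_{sr}\le\xi_{odd}\le\xi_{lin}.
\]
The margin for any slope restriction $\mu\ge\xi$, with or without oddness, lies between $\xi_{mon}$ and $\xi_{lin}$.

Let $\xi_{OZF}$ be the supremum of those $\xi$ for which real numbers $h_n$ with $\sum_{n\ne0}|h_n|\le1$ satisfy
\begin{equation}
\label{eq:ozf}
\re\Big[\Big(1-\sum_{n\ne0}h_nz^n\Big)\big(1+\xi G(z)\big)\Big]>0,\quad|z|=1.
\end{equation}
This is the most favorable version of the test, since it uses oddness, $\mu=\xi$, and noncausal multipliers of unlimited order. The OZF theorem states that $\xi_{OZF}\le\xi_{odd}$~\cite{OY,WB}. The choice $h=0$ is the Circle criterion.

\begin{stab}
\label{th:random}
Let $\omega_1,\ldots,\omega_m,g_1,\ldots,g_m$ be independent, with each $\omega_j$ uniform on $[0,2\pi)$ and each $g_j$ drawn from a fixed law with compact support $\mathcal G\subset\mathbb{C}$. Let all $\eps_j$ equal $\eps=\eps(m)$. With $1/0=\infty$, put
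\[
\xi_N\triangleq\frac1{\max_{\mathcal G}(-\re g)^+},\qquad\xi_C\triangleq\frac2{\max_{\mathcal G}(|g|-\re g)}.
\]
(a) Suppose that $\log(1/\eps)/\log m\to\infty$ and $\log(1/\eps)/m\to0$ as $m\to\infty$. Then $\xi_{mon}$ and $\xi_{lin}$ converge in probability to $\xi_N$, while $\xi_{OZF}$ and the margin of the Circle criterion converge in probability to $\xi_C$.\\
(b) Suppose that the modes are phase-stabilized, meaning that $\re g>0$ on $\mathcal G$, and that $\mathcal G\not\subset\mathbb{R}$. Then there are $a,a'>0$ such that, for $\eps=e^{-am}$ and with probability tending to one,
\[
\xi_{mon}\ge e^{a'm},\qquad\xi_{OZF}\le2\xi_C<\infty.
\]
\end{stab}
\noindent{\em Proof:}
Constants in this proof may depend on the law of $g$ and on a fixed $\xi$. Each $\ell\cdot\omega$ with $\ell\ne0$ is uniform modulo $2\pi$. Counting the positive and negative parts of $\ell$ gives
\begin{equation}
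\label{eq:union}
\mathbb{P}\big(\gamma_K<\sqrt\eps\big)\le\binom{2m+K}{K}\sqrt\eps.
\end{equation}

{\em Lower bounds on $\xi_{mon}$.} In (a), fix $\xi<\xi_N$. By compactness, (\ref{eq:aizerman}) holds on $\mathcal G$ for some fixed $\delta$ and $R$. Fix $K\ge C_\delta\log(2R)$. Since $\eps$ decays faster than any power of $m$, the bound (\ref{eq:union}) tends to zero and eventually $C_\delta K(mR)^3\eps\le\sqrt\eps$. Theorem~\ref{th:mono} applies.

In (b), $\re g\ge\delta|g|$ on $\mathcal G$ for some $\delta\in(0,1]$, so the first part of (\ref{eq:aizerman}) holds for every $\xi$. Given $a>0$, take $K=\lfloor a_1m\rfloor$ with $a_1>0$ so small that $\binom{2m+K}{K}\le e^{am/4}$. Then (\ref{eq:union}) tends to zero. Let $\xi=e^{a'm}$ and $R=\xi\max_{\mathcal G}|g|$, where $0<a'<\min(a/6,\,a_1/C_\delta)$. For large $m$, (\ref{eq:cond2}) holds whenever $\gamma_K\ge\sqrt\eps$.

{\em The linear and Circle margins.} With probability tending to one, $\gamma_2\ge\sqrt\eps$. On this event (\ref{eq:G}) gives, uniformly in $j$ and for bounded $\zeta$,
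\begin{equation}
\label{eq:local}
G\big(e^{i\omega_j}(1+\eps\zeta)\big)=\frac{g_j}{1+\zeta}+O(m\sqrt\eps).
\end{equation}
If $\xi>\xi_N$, then with probability tending to one some $j$ has $1+\xi\re g_j\le-c$. By Rouch\'e's theorem, $1+\xi G$ vanishes at a point with $\zeta=-1-\xi g_j+o(1)$, which lies outside the unit disk. Hence $\xi_{lin}\le\xi$.

At each point of the unit circle, all but at most one of the $2m$ fractions in (\ref{eq:G}) are $O(\sqrt\eps)$. Moreover, $\eps e^{i\omega_j}/(z-\lambda_j)$ traces the circle with diameter $[-\eps/(2-\eps),1]$. Thus $\re G\ge-1/\xi_C-o(1)$, and the Circle criterion certifies every fixed $\xi<\xi_C$.

{\em Upper bound on $\xi_{OZF}$.} As in the duality bounds of~\cite{ZCH}, (\ref{eq:ozf}) is tested against a measure on frequencies. Fix $\xi>\xi_C$, and note that
\[
\inf_{y\in\mathbb{R}}\re\frac{g}{1+iy}=\frac{\re g-|g|}{2}.
\]
There are therefore $\eta>0$, an open set $\mathcal U$ meeting $\mathcal G$, and a smooth, compactly supported probability density $\psi$ such that
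\[
B_j(y)\triangleq1+\frac{\xi g_j}{1+iy}
\]
has real part at most $-\eta$ whenever $g_j\in\mathcal U$ and $\psi(y)\ne0$. With probability tending to one, $S=\{j:g_j\in\mathcal U\}$ has at least $cm$ elements.

Suppose that (\ref{eq:ozf}) holds. Average it over $z=e^{i(\omega_j+\eps y)}$, with $j$ uniform in $S$ and $y$ distributed according to $\psi$. By (\ref{eq:local}),
\begin{equation}
\label{eq:contra}
0\le-\eta+\sup_{n\ne0}|\Sigma_n|+o(1),
\end{equation}
where
\[
\Sigma_n\triangleq\frac1{|S|}\sum_{j\in S}e^{in\omega_j}\int e^{in\eps y}B_j(y)\psi(y)\,dy.
\]
Integration by parts gives $|\Sigma_n|\le\eta/2$ for $|n|\ge C/\eps$. Given the $g_j$, each $\Sigma_n$ with $n\ne0$ is an average of bounded, independent, centered variables. Hoeffding's inequality and a union bound show that $\sup_{n\ne0}|\Sigma_n|\le\eta/2$, except with probability $Ce^{-cm}/\eps$. This probability tends to zero in (a). It also does in (b) for $\xi=2\xi_C$, once $a$ is chosen smaller than $c$. So (\ref{eq:contra}) fails with probability tending to one.

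Finally, the multiplier in (\ref{eq:ozf}) has nonnegative real part, so feasibility at a larger gain would imply feasibility at $\xi$. Hence $\xi_{OZF}\le\xi$. $\square$
\medskip

Example 1 takes $g_j=e^{i\alpha}$ for all $j$. Equivalently, the frequencies are uniform on $(0,\pi)$, and each mode has unit peak gain and phase $\pm\alpha$ with a random sign. Table~\ref{tbl:limits} lists the limits given by Theorem~\ref{th:random}(a).

\begin{table}[t]
\caption{Limits of the Maximal Sector Bound in Example 1\label{tbl:limits}}
\begin{center}
\begin{tabular}{|r|ccccc|}
\hline
$\alpha$ & $180^\circ$ & $120^\circ$ & $100^\circ$ & $90^\circ$ & $60^\circ$\\
\hline
Circle criterion & 1 & 1.333 & 1.704 & 2 & 4\\
OZF, odd, $\mu=\xi$ & 1 & 1.333 & 1.704 & 2 & 4\\
True, monotonic & 1 & 2 & 5.759 & $\infty$ & $\infty$\\
Linear gains & 1 & 2 & 5.759 & $\infty$ & $\infty$\\
\hline
\end{tabular}
\end{center}
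\end{table}

Example 2 shows that oddness, which does not affect these limits, can be worth an unbounded factor near a resonance. Let $m=1$, $g_1=e^{i\pi/4}$, $\omega_1=2\pi/3+10\eps$, and $\eps\to0$. The multiplier $M(z)=1+(\sqrt3-1)z^{-1}$ has phase $-\pi/4$ at $e^{2\pi i/3}$, where it cancels the phase of $g_1$. Freezing $M$ at the resonant frequency of each fraction in (\ref{eq:G}) costs $O(\eps)$, so $\re(MG)\ge-C\eps$ on the unit circle. Since $\re M\ge2-\sqrt3$, it follows that $\xi_{odd}\ge c/\eps$.

On the other hand, $G(e^{2\pi i/3})\to e^{i\pi/4}/(1-10i)$, whose phase is about $129^\circ$. For a fixed large $\xi$, the phase of $-(1+\xi G(e^{2\pi i/3}))$ is thus less than $\pi/3$ in magnitude, and the construction of~\cite{SC} applies. Let $r$ be a sinusoid of period three and $q=-Gr$. The ordering of the three values of such a sinusoid is constant on phase intervals of length $\pi/3$, so the phase of $r$ can be chosen to make $r$ and $\xi q-r$ similarly ordered. Then $r=\phi(q)$ for a function with slopes in $[0,\xi]$. An equilibrium exists because $\xi|G(1)|<1$, and moving it to the origin gives $\phi(0)=0$. Hence $\xi_{sr}\le\xi$ and $\xi_{odd}/\xi_{sr}\ge c/\eps$.

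\section{Conclusions}

For sufficiently lightly damped plants, a gap of prescribed size between linear and absolute stability at a bounded loop gain requires a near-resonance of bounded order, regardless of the number of modes. For one nonlinearity and no such resonance, a sector bound and monotonicity already give the linear margin up to the prescribed tolerance, so an upper slope restriction and oddness add little. In the random model of Theorem~\ref{th:random}, OZF multipliers asymptotically recover none of the improvement over the Circle criterion, and their conservatism can be exponential in the order of the plant. The constants have not been optimized, and the damping that the proofs require is far smaller than in practical structures. The results do not determine the margin of moderately damped plants.

\appendices

\section{Definitions for the Classes of Nonlinearities}
\label{app:classes}

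All maps are diagonal and static, with $\phi_s(0)=0$. The class $\Phi_{sb}^{[0,\xi]}$ requires $0\le\phi_s(\sigma)/\sigma\le\xi_s$ for $\sigma\ne0$. The class $\Phi_{sr}^{[0,\mu]}$ requires every difference quotient of $\phi_s$ to lie in $[0,\mu_s]$. For $\mu=\infty$ this means only that $\phi_s$ is nondecreasing, and jumps are allowed. The class $\Phi_{odd}$ requires $\phi_s(-\sigma)=-\phi_s(\sigma)$.

\section{Proofs of Lemmas~\ref{lem:lip} and~\ref{lem:mono}}
\label{app:moments}

Replacing $K$ by $K-1$ if necessary, assume that $K$ is even. The case $a=0$ is trivial, and otherwise rescaling gives $|a|=1$. Let $Z$ have the law of $q$ under uniform phases, and put $\nu_p\triangleq(\E|Z|^p)^{1/p}$. The variable $Z$ is symmetric, and $q$ has the same moments as $Z$ through order $K$.

Let $Z'=\sum_j\pm|a_j|$ with independent random signs. Jensen's inequality and the contraction principle give $\frac2\pi\|Z'\|_p\le\nu_p\le\|Z'\|_p$. The hypercontractive inequality~\cite{OD} states that
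\[
\|Z'\|_{p'}\le\sqrt{(p'-1)/(p-1)}\,\|Z'\|_p,\qquad1<p\le p'.
\]
Consequently
\begin{equation}
\label{eq:hyper}
\nu_K\le\sqrt K,\qquad\nu_{p'}\le3\sqrt{p'/p}\;\nu_p\quad(2\le p\le p').
\end{equation}

\noindent{\em Proof of Lemma~\ref{lem:lip}:}
The argument is a band-limited smoothing of the kind used in~\cite{KNW}. Fix a Schwartz probability density $\chi$ whose Fourier transform is supported in $[-1,1]$. By Bernstein's inequality, every derivative of $\chi$ has $L_1$-norm at most one. The convolution $\phi_h$ of $\phi$ with $h^{-1}\chi(\cdot/h)$ therefore satisfies
\[
|\phi-\phi_h|\le C\mu h,\qquad|\phi_h^{(n)}|\le\mu h^{1-n}\quad(n\ge1).
\]
Take $n=K-1$ and $h=4e/\sqrt K$, and let $P$ be the Taylor polynomial of $\phi_h$ at zero of degree $n-1$. Then $\E[P(q)v]=\E_0[P(q)v]$. Under either law, H\"older's inequality, (\ref{eq:hyper}), and $n!\ge(K/(2e))^n$ bound the expectation of $|\phi(q)-P(q)||v|$ by
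\[
C\mu h|a'|+\frac{\mu h^{1-n}}{n!}K^{K/2}|a'|\le\mu|a'|\big(Ch+4e\,2^{-n}\big).
\]
This is at most $C\mu|a'|/\sqrt K$. $\square$
\medskip

\noindent{\em Proof of Lemma~\ref{lem:mono}:}
Each $h_j/(1-\tau)$ is the midpoint of two points of the unit circle. Hence $q'$ is the average of two variables of the form $(1-\tau)Y$, where $Y$ is $q$ evaluated at a translate of $\theta$. By convexity of $F$, it suffices to prove
\begin{equation}
\label{eq:goal}
\E F((1-\tau)Y)\le\E F(X)+CKe^{-c\tau^2K}
\end{equation}
whenever $X$ and $Y$ have the same moments as $Z$ through order $K$. Write $T_X(y)\triangleq\E(X-y)^+$.

{\em Step 1: comparison after a shift.} Let $\Lambda=K/(e^2\nu_K)$. The claim is that, for all real $y$ and $1/\Lambda\le r\le\nu_K$,
\begin{equation}
\label{eq:shift}
T_Y(y+r)\le T_X(y)+3re^{-r\Lambda/2}.
\end{equation}
The function $D=T_Y-T_X$ is integrable, since the means agree and the second moments are finite. Its second derivative is the difference of the two laws. Taylor's theorem and $K!\ge(K/e)^K$ give
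\begin{align*}
\lambda^2|\hat D(\lambda)|&=|\E e^{i\lambda Y}-\E e^{i\lambda X}|\\
&\le2\min\big\{1,\;e^{-K}(|\lambda|/\Lambda)^K\big\}.
\end{align*}
Let $\Gamma$ be a standard normal variable and $h=\sqrt{r/\Lambda}\le r$. Fourier inversion, with the integral split at $|\lambda|=\Lambda$, yields
\[
|\E D(y+r-h\Gamma)|\le\frac{2\big(e^{-K}+e^{-r\Lambda/2}\big)}{\pi\Lambda}\le2re^{-r\Lambda/2},
\]
where $r\Lambda\le K$ was used. By convexity, $T_Y(y+r)\le\E T_Y(y+r-h\Gamma)$. Since $T_X$ is nonincreasing and $1$-Lipschitz,
\begin{align*}
\E T_X(y+r-h\Gamma)&\le T_X(y)+\E(h\Gamma-r)^+\\
&\le T_X(y)+he^{-r\Lambda/2}.
\end{align*}
These three inequalities prove (\ref{eq:shift}). It holds in particular with $Z$ in place of $Y$.

{\em Step 2: absorption of the shift.} For $y\ge0$,
\begin{equation}
\label{eq:shrink}
T_{(1-\tau)Y}(y)\le(1-\tau)\,T_Y(y+\tau y).
\end{equation}
Put $y_p=\nu_p/8$ and $p_0=\tau^2K/2000^2$. The assumption on $K$ ensures $p_0\ge2$. The Paley-Zygmund inequality for $|Z|^p$, together with symmetry and (\ref{eq:hyper}), gives
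\[
\mathbb{P}(Z\ge4y_p)\ge\tfrac12(1-2^{-p})^2\,18^{-p}\ge e^{-4p}\quad(p\ge2).
\]
This estimate and (\ref{eq:hyper}) show that, for $2\le p\le p_0$,
\begin{equation}
\label{eq:tail}
T_Z(2y_p)\ge2y_pe^{-4p},\qquad\tau y_p\Lambda\ge\frac{\tau\sqrt{pK}}{24e^2}\ge10p.
\end{equation}
Three ranges of $y$ are treated separately.

If $0\le y\le y_2$, take $r=\tau y_2e^{-8}/4$. Then $r\Lambda\ge1$ by (\ref{eq:tail}) and $K\ge C\tau^{-2}$. Inequality (\ref{eq:shift}) for $Z$ gives
\[
T_X(y)\ge2y_2e^{-8}-3r\ge4r/\tau.
\]
For $Y$ it gives $T_Y(y)\le T_X(y)+4r\le(1+\tau)T_X(y)$. By (\ref{eq:shrink}), $T_{(1-\tau)Y}(y)\le T_X(y)$.

If $y_2\le y\le y_{p_0}$, then $y=y_p$ for some $p\in[2,p_0]$ by continuity. Take $r=\tau y$. The error in (\ref{eq:shift}) is at most $3\tau ye^{-5p}\le\tau ye^{-4p}$. Applying (\ref{eq:shift}) to $Z$ gives $T_X(y)\ge ye^{-4p}$. Applying it to $Y$ then gives $T_Y(y+\tau y)\le(1+\tau)T_X(y)$. Again $T_{(1-\tau)Y}(y)\le T_X(y)$.

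If $y\ge y_{p_0}$, take $r=\tau y_{p_0}\le\tau y$. Then (\ref{eq:shift})--(\ref{eq:tail}) give
\[
T_{(1-\tau)Y}(y)\le T_X(y)+3\sqrt Ke^{-5p_0}.
\]

In addition, $T_Y(y)\le y^{1-K}\E Y^K\le y(\sqrt K/y)^K$ for every $y>0$. Altogether, $T_{(1-\tau)Y}\le T_X+\mathcal E$ on $[0,\infty)$, where
\[
\mathcal E(y)\triangleq
\begin{cases}
3\sqrt Ke^{-5p_0},&y\le e\sqrt K,\\
y(\sqrt K/y)^K,&y>e\sqrt K.
\end{cases}
\]
The function $\mathcal E$ is nonincreasing, and $\int_0^\infty\mathcal E(y)dy\le CKe^{-c\tau^2K}$.

{\em Step 3: integration over levels.} Since $\phi(0+)=0$,
\[
F(t^+)=\int_{(0,\infty)}(t-y)^+\,d\phi(y).
\]
By the sector bound, the nonnegative measure $d\phi$ assigns mass at most $y$ to $(0,y]$. As $\mathcal E$ is nonincreasing, $\int\mathcal E\,d\phi\le\int_0^\infty\mathcal E(y)dy$. This proves (\ref{eq:goal}) for the part of $F$ on the positive half-line. The same argument applied to $-X$, $-Y$, and $-\phi(-\,\cdot)$ handles the negative half-line. $\square$

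\end{document}
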